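# One-Bit Training Costs Two Thirds of a Step: The Exact Limit of Two-Way Error Compensation

Claude

*Autonomous unpublished manuscript*

## Abstract

1-bit Adam compresses twice in every step. Workers send compressed vectors to be averaged, and the average is compressed again before it is broadcast. Both sides carry their errors forward. Its analysis assumes a bound on these errors, which leaves open how small they can be and whether another design could do better. We answer both questions for isotropic Gaussian gradient noise and many workers. With $b_1\ge1$ bits per coordinate on the uplink and $b_2\ge 1$ on the downlink, the smallest accumulated error, in units of one step's gradient noise, is
$$\frac1{4^{b_1}-1}+\frac1{4^{b_2}-1}.$$
The lower bound allows arbitrary vector codes, unlimited memory, feedback and skipped rounds. The number of workers it needs does not depend on the dimension. In high dimension, two-way error compensation with a spherical quantizer attains the bound. Consequently, on a noisy quadratic, the best one-bit algorithm trails the best uncompressed algorithm by two thirds of a step. The formula is false below $0.79$ bits in each direction. We also solve the single-step problem at all rates and find that its most efficient precision is $0.906$ bits.

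## 1 Introduction

Data-parallel training spends much of its time averaging gradients. The 1-bit Adam algorithm of Tang et al. (2021) cuts this cost to about one bit per coordinate in each of two phases. An all-to-all phase brings compressed vectors together, and an all-gather phase distributes their compressed average. In BERT pre-training, the resulting loss curve is nearly identical to that of uncompressed Adam.

The mechanism behind this is error compensation. Whatever a compressor drops is added to its next input, so the sum of the transmitted updates stays close to the sum of the true ones. Adam's variance is frozen in order to make the update linear, as this cancellation requires. The cost of compression then enters the analysis through one quantity, the size of the carried error.

The best possible size of this error has not been determined. Existing analyses assume a bound on it, or derive one for a particular compressor. Rate-distortion theory gives the limit for each direction separately. It does not say whether both losses must be paid, and in general they need not be: a server with a single worker can simply forward the message it receives.

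In this paper we prove that, with many workers and at least one bit in each direction, the two losses add exactly. The communication design of 1-bit Adam is therefore optimal, including the constant, once its quantizer is made ideal.

**(Contributions)** The results are as follows.

- We determine the smallest accumulated error of any scheme with one upload and one broadcast per step (Theorem 1). At one bit it is $2/3$, twice the single-link bound.
- We determine the cost of compression in sample-wise convergence on a noisy quadratic, over all training algorithms in this communication model (Theorem 2). At one bit it is a lag of $2/3$ of a step.
- We determine the rate-distortion function of a single compressed allreduce at all rates (Theorem 3). One bit is within $0.4\%$ of the best possible signal per bit.

All lower bounds hold uniformly in the dimension $d$. This matters because $d$ is far larger than the number of workers in practice.

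## 2 Related Work

**Error-compensated compression:** Error compensation was introduced to training by Seide et al. (2014), and analyzed by Stich et al. (2018) and Karimireddy et al. (2019). DoubleSqueeze (Tang et al., 2019) applies it in both directions. 1-bit Adam (Tang et al., 2021) adds a frozen preconditioner, and 0/1 Adam (Lu et al., 2022) adds local steps. Our upper bounds use the DoubleSqueeze recursion with classical spherical codes (Sakrison, 1968). The main contribution here is the converse.

**Lower bounds for compressed training:** Albasyoni et al. (2020) study the limit for one use of one compressor. Acharya et al. (2021) and Huang et al. (2022) bound convergence rates up to constants, for a quantized oracle and for black-box compressors respectively. Zhang et al. (2022) apply rate-distortion theory to the uplink alone. Zhou and Sun (2026) study lossless allreduce.

**Rate-distortion theory:** On a single link, the limit $1/(4^b-1)$ for tracking a Gaussian random walk is classical (Tatikonda et al., 2004). Tanaka et al. (2017) give its matrix form, and Kostina and Hassibi (2021) treat several encoders with no second hop. For a single sum sent over two hops, Su and El Gamal (2010) and Cuff et al. (2009) give upper and lower bounds that do not meet. The closest result is that of Yang et al. (2017), who show that distortion accumulates along a tree. Their bounds meet as the distortion tends to zero. Ours are exact at finite rates when there are many workers, and they allow memory and feedback across steps.

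**Gaussian approximation:** For general summands, the Wasserstein central limit theorems of Zhai (2018) and Bonis (2020) give small relative error when $n\gg d$. We need a statement for $d\gg n$ that also survives conditioning on earlier broadcasts. Our argument uses Stein kernels (Ledoux et al., 2015; Courtade et al., 2019). It also uses a martingale coupling with log-concave conditional laws, a device from Hua, Song and Tudose (2026).

## 3 Motivation and Insights

### 3.1 Error compensation is a tracking problem

In the compression stage of 1-bit Adam, the broadcast momentum satisfies
$$m_t=\beta_1m_{t-1}+(1-\beta_1)\bar g_t+\delta^{\rm tot}_{t-1}-\delta^{\rm tot}_t .$$
Here $\bar g_t$ is the averaged gradient, and $\delta_t^{\rm tot}$ is the averaged worker error plus the server error. Summing from the start of the stage gives
$$\sum_{s\le t}\frac{m_s-\beta_1m_{s-1}}{1-\beta_1}=\sum_{s\le t}\bar g_s-\frac{\delta_t^{\rm tot}}{1-\beta_1}.\tag{1}$$
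Every worker knows the left side. The carried error thus measures how well the workers know the running sum of all gradients, and we can ask for its minimum over all schemes.

### 3.2 The two errors do not always add

The workers could try to choose their codes so that the server's estimate is cheap to describe. With one worker this removes the second loss altogether.

They could also stay silent and send more later. Let $b_1=b_2=b$ and $K=4^b$. Communicating at every step gives error $2/(K-1)$. Communicating at every second step with $2b$ bits gives average error $\frac12+4/(K^2-1)$. The latter is smaller whenever $K<3$, that is, $b<0.792\ldots$. A scheme may moreover be silent on a subspace that rotates in response to earlier broadcasts. A lower bound at $K=4$ must exclude all such strategies.

### 3.3 The server's estimate becomes Gaussian

We show that, whatever codes are used, each increment of the server's estimate is close to a Gaussian vector when there are many workers. This reduces the problem to an inequality about a random sequence of covariance matrices. The resulting optimization problem is not convex, and the matrices need not commute. We solve it for $b_1,b_2\ge1$ with explicit matrix multipliers.

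## 4 Two-Way Error Compensation

**Problem setting** At step $t=1,\dots,T$, worker $i\in\{1,\dots,n\}$ obtains $g_t^{(i)}\in\mathbb R^d$. A *scheme* then does the following.

1. Worker $i$ sends a message $U_t^{(i)}$, any function of its own vectors so far and the earlier broadcasts.
2. The server broadcasts $B_t$, any function of all messages so far.
3. Worker $i$ outputs $y_t^{(i)}$, any function of its own vectors so far and $B_{\le t}$.

All functions are measurable and may use a shared seed independent of the gradients. Each message is a word in a finite prefix-free binary code. The code may depend on the sender, the step, the seed and the earlier broadcasts. A code consisting of the empty word represents silence. One server can simulate all the chunk owners of 1-bit Adam, so its compressed allreduce is such a scheme.

The target and the error at step $t$ are
$$S_t=\frac1{\sqrt n}\sum_{s\le t}\sum_{i=1}^n g_s^{(i)},\qquad \mathcal E_t=\frac1n\sum_{i=1}^n\mathbb E\|y_t^{(i)}-S_t\|^2 .$$
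Let $\mathcal U_t$ be the expected length of $U_t^{(i)}$, averaged over $i$. Let $\mathcal B_t$ be the expected length of $B_t$. The scheme has *rates* $(b_1,b_2)$ if $\sum_t\mathcal U_t\le b_1dT$ and $\sum_t\mathcal B_t\le b_2dT$. Its *error* is $\frac1{dT}\sum_t\mathcal E_t$.

**Notations and definitions**

- $\log$ is the natural logarithm, and $h$ is differential entropy.
- $W_2$ is the quadratic Wasserstein distance, $\mathcal L(\cdot\mid\cdot)$ is a conditional law, and $*$ is convolution.
- Scalar functions act on symmetric matrices through their eigenvalues.
- $\|\cdot\|_F$ is the Frobenius norm.
- $u_j=1/(4^{b_j}-1)$ for $j=1,2$, and $e^*=u_1+u_2$.

### 4.1 The compressor

For rate $b$, draw from the seed a fresh codebook of $2^{\lfloor bd-\sqrt d\rfloor}$ independent uniform unit vectors. Given $v$, pick the codeword $c$ that maximizes $|\langle v,c\rangle|$. Round $\langle v,c\rangle$ without bias to a neighboring integer $a$, and set $\mathcal C[v]=ac$. The message consists of the index of $c$ and an $O(\log(2+|a|))$-bit code for $a$. Write $\mathcal C_1,\mathcal C_2$ for the compressors at rates $b_1,b_2$.

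### 4.2 The algorithm

**Algorithm 1.** Start with all errors and $y_0$ equal to zero. For $t=1,\dots,T$:

1. **(On worker $i$)** Set $v_t^{(i)}=g_t^{(i)}+\delta_{t-1}^{(i)}$. Send $\mathcal C_1[v_t^{(i)}]$ and store $\delta_t^{(i)}=v_t^{(i)}-\mathcal C_1[v_t^{(i)}]$.
2. **(On server)** Set $w_t=n^{-1/2}\sum_i\mathcal C_1[v_t^{(i)}]+\bar\delta_{t-1}$. Broadcast $\mathcal C_2[w_t]$ and store $\bar\delta_t=w_t-\mathcal C_2[w_t]$.
3. **(On every worker)** Set $y_t=y_{t-1}+\mathcal C_2[w_t]$.

## 5 Theoretical Analysis

We state the noise model first, then the main theorem, and then its consequences for training. All proofs are in the Supplementary.

**Assumption 1.** The vectors $g_t^{(i)}$ are independent with law $\mathcal N(0,I_d)$.

**Theorem 1.** *Let $b_1,b_2\ge1$ and $\varepsilon>0$. There are $n_0$ and $d_0$, depending only on $b_1,b_2,\varepsilon$, such that the following hold under Assumption 1.*

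*(a) For all $n,T\ge n_0$ and all $d\ge1$, every scheme with rates $(b_1,b_2)$ has error at least*
$$\frac1{4^{b_1}-1}+\frac1{4^{b_2}-1}-\varepsilon .$$

*(b) For all $d\ge d_0$ and all $n,T$, Algorithm 1 has rates $(b_1,b_2)$ and error at most $e^*+\varepsilon$.*

Part (b) holds at all positive rates. Part (a) fails for $b_1=b_2<\log_43$, by Section 3.2.

The analysis of (b) also applies to the sign compressor after a random rotation (Vargaftik et al., 2021), with least-squares scaling. Its error in high dimension is $\pi-2\approx1.14$. Since the optimum at one bit is $2/3$, no redesign can improve on this simple choice by a factor of more than $1.72$.

Theorem 1 also limits the error bound assumed by Tang et al. (2021).

**Corollary 1.** *Run the compression stage of 1-bit Adam for $T$ steps, with any compressors of rates $b_1,b_2\ge1$, on any differentiable $f$. Suppose each stochastic gradient is $\nabla f(x_t)$ plus independent $\mathcal N(0,\sigma^2I/d)$ noise. If $n,T\ge n_0$, then*
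$$\frac1T\sum_{t=1}^T\mathbb E\|\delta_t^{\rm tot}\|^2\ge(e^*-\varepsilon)\frac{(1-\beta_1)^2\sigma^2}{n}.$$

Next we consider the loss itself, for algorithms that need not use error compensation at all.

**Assumption 2.** The loss is $f(x)=\frac12\|x-\theta\|^2$, with unknown $\theta\sim\mathcal N(0,I_d)$. At step $t$, worker $i$ has the stochastic gradient $x-z_t^{(i)}$ at $x$, where $z_t^{(i)}$ is $\theta$ plus independent $\mathcal N(0,I_d)$ noise.

A *training algorithm* is a scheme run forever on the $z_t^{(i)}$, with models $x_t^{(i)}$ as outputs. Its rates are upper limits of time averages. Let $F_t$ be its expected loss, averaged over workers. With unlimited communication, the least possible loss is that of the posterior mean, $F_t^*=d/(2nt+2)$. We measure the excess in steps of uncompressed progress:
$$\mathrm{lag}_t=\frac{F_t-F_t^*}{F_t^*-F_{t+1}^*}.$$

**Theorem 2.** *Let $b_1,b_2\ge1$ and $\varepsilon>0$. There are $n_0$ and $d_0$, depending only on $b_1,b_2,\varepsilon$, such that the following hold under Assumption 2.*

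*(a) For all $n\ge n_0$ and all $d$, every training algorithm with rates $(b_1,b_2)$ satisfies*
$$\liminf_{T\to\infty}\frac1T\sum_{t\le T}\mathrm{lag}_t\ge e^*-\varepsilon .$$

*(b) For all $d\ge d_0$ and all $n$, SGD with step size $n/(nt+1)$ and gradients sent by Algorithm 1 has rates $(b_1,b_2)$ and satisfies $\limsup_t\mathrm{lag}_t\le e^*+\varepsilon$.*

On this problem, the optimal lag is $2/3$ of a step with one bit and $2/15$ of a step with two bits.

Finally we treat a single step, where no error can be carried forward. Let $\Phi$ be the least concave function on $[0,\infty)^2$ lying above $(1-4^{-b_1})(1-4^{-b_2})$.

**Theorem 3.** *Let $T=1$, $b_1,b_2>0$ and $\varepsilon>0$, and let Assumption 1 hold. There are $n_0$ and $d_0$, depending only on $b_1,b_2,\varepsilon$, with the following properties. For $n\ge n_0$ and all $d$, every scheme with rates $(b_1,b_2)$ has error at least $1-\Phi(b_1,b_2)-\varepsilon$. For $d\ge d_0$ and all $n$, some such scheme has error at most $1-\Phi(b_1,b_2)+\varepsilon$. Moreover,*
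$$\Phi(b,b)=\begin{cases}(1-4^{-b})^2,&b\ge b^*,\\ (b/b^*)(1-4^{-b^*})^2,&b\le b^*,\end{cases}$$
*where $b^*=0.906\ldots$ is the positive root of $4^b=1+2b\log4$.*

With a budget below $b^*$, it is optimal to send a fraction of the coordinates at precision $b^*$. The variance recovered per bit is $0.5646$ at $b^*$ and $0.5625$ at one bit.

## 6 Conclusions

For Gaussian gradient noise, many workers and at least one bit in each direction, the two compression losses add, and two-way error compensation attains their sum. Feedback, longer memory, sparsification and skipped rounds give no further gain.

The results concern isotropic noise and one common broadcast per step. The optimal codes are not computationally efficient, and the value of $n_0$ given by the proof is large. We have not determined the optimal tracking error below one bit, or with several exchanges per step.

# Supplementary

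## 7 Proof to the upper bounds

Let $1-q=\mathbb E\max_c\langle e,c\rangle^2$ for a unit vector $e$. For $a\in(0,1)$, a uniform unit vector $c$ satisfies $\langle e,c\rangle^2\ge1-a$ with probability $a^{d/2+o(d)}$. Hence $q\to4^{-b}$ as $d\to\infty$. Rotational symmetry and unbiased rounding give, for each fixed $v$,
$$\mathbb E\,\mathcal C[v]=(1-q)v,\qquad 0\le\mathbb E\|\mathcal C[v]\|^2-(1-q)\|v\|^2\le\tfrac14 .$$
It follows that
$$\mathbb E\|v-\mathcal C[v]\|^2\le q\|v\|^2+\tfrac14,\qquad\mathbb E\langle\mathcal C[v],v-\mathcal C[v]\rangle\le0.\tag{2}$$

To keep the codes finite, clip the transmitted integer at a level depending on $t$. The levels can be chosen successively so that clipping changes every moment below by as little as we wish. We suppress these terms.

**Proof to Theorem 1(b).** Put $\delta_t=n^{-1/2}\sum_i\delta_t^{(i)}$ and $a_t=n^{-1/2}\sum_i\mathcal C_1[v_t^{(i)}]$. Then $S_t-y_t=\delta_t+\bar\delta_t$. The workers' vectors are independent and centered. Induction with (2) therefore gives
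$$\mathbb E\|\delta_t\|^2\le\frac{q_1d+1/4}{1-q_1},\qquad\mathbb E\|a_t\|^2\le d+\tfrac12,\qquad\mathbb E\langle a_t,\delta_t\rangle\le0 .$$
The correlation $\chi_t=\mathbb E\langle\bar\delta_t,\delta_t\rangle$ satisfies $\chi_t=q_2\big(q_1\chi_{t-1}+\mathbb E\langle a_t,\delta_t\rangle\big)$, so $\chi_t\le0$. Also,
$$\mathbb E\|w_t\|^2=\mathbb E\|\bar\delta_{t-1}\|^2+2(1-q_1)\chi_{t-1}+\mathbb E\|a_t\|^2 .$$
By (2) and induction, $\mathbb E\|\bar\delta_t\|^2\le(q_2d+\frac34)/(1-q_2)$. Thus
$$\frac{\mathcal E_t}{d}\le\frac{q_1}{1-q_1}+\frac{q_2}{1-q_2}+O(1/d).$$
The transmitted integers have second moment $O(d)$, so they cost $O(\log d)\le\sqrt d$ bits on average. ∎

For the randomly rotated codebook $\{\pm d^{-1/2}\}^d$, the same calculation applies with $q\to1-2/\pi$. This gives the value $\pi-2$.

**Proof to Theorem 2(b).** Run Algorithm 1 on $g_t^{(i)}=z_t^{(i)}-x_{t-1}$, with $x_0=0$ and $x_t=x_{t-1}+\sqrt n\,\mathcal C_2[w_t]/(nt+1)$. The posterior mean of $\theta$ is $\mu_t=\sum_{s\le t,i}z_s^{(i)}/(nt+1)$. Induction gives
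$$(nt+1)(x_t-\mu_t)=\sqrt n\,(y_t-S_t).$$
Since $F_t-F_t^*=\frac12\mathbb E\|x_t-\mu_t\|^2$, we get
$$\mathrm{lag}_t=\Big(1+\frac n{nt+1}\Big)\frac{\mathcal E_t}{d}.\tag{3}$$

Fix $n,d$ and put $\lambda_t=(\mathbb E\|\theta-x_t\|^2)^{1/2}$. By (2), the worker and server recursions are contractions in $L^2$. Hence $\sqrt{\mathcal E_t}\le C(1+\max_{s<t}\lambda_s)$, with $C$ independent of $t$. We also have $\lambda_t\le\sqrt{d/t}+\sqrt{\mathcal E_t}/t$. These two bounds show that $\lambda_t$ and all the carried errors are bounded, and then that $\lambda_t\to0$.

The inputs therefore differ from fresh standard Gaussian noise by $o(1)$ in $L^2$. For $i\ne j$,
$$\mathbb E\langle\delta_t^{(i)},\delta_t^{(j)}\rangle=q_1^2\,\mathbb E\langle\delta_{t-1}^{(i)},\delta_{t-1}^{(j)}\rangle+o(1),$$
so correlations between workers vanish. Each contracting moment recursion in the previous proof now holds up to $o(1)$. Its conclusions hold as upper limits, and (3) completes the proof. ∎

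## 8 Reduction to covariance matrices

We use the following known facts. A *Stein kernel* of a centered vector $X$ is a matrix-valued function $\tau$ with $\mathbb E\langle X,\phi(X)\rangle=\mathbb E\langle\tau(X),\nabla\phi(X)\rangle$ for smooth test fields $\phi$. Its mean is $\operatorname{Cov}X$.

- **(F1)** $W_2^2(\mu,\mathcal N(0,I))\le2\,\mathrm{KL}(\mu\|\mathcal N(0,I))$ (Talagrand, 1996).
- **(F2)** A law with log-concave density relative to $\mathcal N(0,I)$ has Poincaré constant at most 1 and covariance at most $I$ (Brascamp and Lieb, 1976). After centering, it has a Stein kernel with $\mathbb E\|\tau\|_F^2\le d$ (Courtade et al., 2019).
- **(F3)** If $\mu$ has Stein kernel $\tau$, then $W_2^2(\mu,\mathcal N(0,I))\le\mathbb E\|\tau-I\|_F^2$ (Ledoux et al., 2015). By a linear change of variables, $W_2^2(\mu,\mathcal N(0,C))\le2\,\mathbb E\|\tau-C\|_F^2$ whenever $I\preceq C\preceq2I$.
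- **(F4)** If $Z$ has finite entropy and covariance $N$, and $G\sim\mathcal N(0,A)$ is independent of $Z$, then $2h(Z+G)-2h(Z)\ge\log\det(N+A)-\log\det N$ (Diggavi and Cover, 2001).

**Lemma 1.** *Let $G\sim\mathcal N(0,I)$, and let $W$ take finitely many values with probabilities $p_w>0$. Suppose $\mathbb P(W=w\mid G)\ge p_w/2$. Then there are laws $\nu_w$, log-concave relative to $\mathcal N(0,I)$, such that $\nu_w$ has mean $\mathbb E[G\mid W=w]$ and $\sum_wp_w\nu_w=\mathcal N(0,I)$.*

*Proof.* Over affine functions $l_w$, one of which is fixed to be zero, minimize
$$\mathbb E\Big[\log\sum_we^{l_w(G)}-l_W(G)\Big].$$
This objective is at least $\frac12(\min_wp_w)\max_w\mathbb E|l_w(G)|$, so a minimizer exists. Put $\pi_w=e^{l_w}/\sum_{w'}e^{l_{w'}}$, which is log-concave. Stationarity, together with $\sum_w\pi_w=1$, gives for every $w$
$$\mathbb E\,\pi_w(G)=p_w,\qquad\mathbb E[G\pi_w(G)]=\mathbb E[G1_{W=w}].$$
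Let $\nu_w$ have density $\pi_w/p_w$ relative to $\mathcal N(0,I)$. ∎

For the rest of this section, fix the seed, the horizon $T$ and a number $\rho\in(0,1]$. Constants $C_{T,\rho}$ depend on $T$ and $\rho$ only. Write
$$X_i=(g_t^{(i)})_{t\le T},\qquad L_t^{(i)}=\sum_{s\le t}g_s^{(i)},\qquad\mathcal B=\sum_{t\le T}\mathcal B_t .$$
Let $\mathcal F_t$ be generated by all messages up to step $t$.

For a possible value $\mathsf B$ of $B_{<t}$, let $W_i^{\mathsf B}$ be the list of messages that worker $i$ would send in steps $1,\dots,t$ on hearing $\mathsf B$. It is a function of $X_i$. Let $p_i^{\mathsf B}$ be its law when $X_i$ is standard Gaussian. The actual list is $W_i=W_i^{B_{<t}}$.

A value $(w_i)_i$ of all the lists determines $\mathsf B$. By induction on the steps, this value occurs exactly when $W_i^{\mathsf B}=w_i$ for every $i$. So, given $\mathcal F_t$, the $X_i$ are independent, and each is a standard Gaussian conditioned on $W_i^{\mathsf B}=w_i$. Define
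$$\hat L_t^{(i)}=\mathbb E[L_t^{(i)}\mid\mathcal F_t],\qquad R_t^{(i)}=\operatorname{Cov}(L_t^{(i)}\mid\mathcal F_t),\qquad\Delta_t^{(i)}=\hat L_t^{(i)}-\hat L_{t-1}^{(i)}.$$
Conditional independence gives
$$\mathbb E\big[\Delta_t^{(i)}\mid\mathcal F_{t-1},(X_j)_{j\ne i}\big]=0.\tag{4}$$

Let $k=\lfloor n^{1/4}\rfloor-1$, $m=k^2$ and $n'=k^4$. Put the workers in an independent uniformly random order. Call the first $n'$ *active*, and split them into consecutive blocks $I_1,\dots,I_m$ of size $m$. Call the other workers *revealed*, and let $I_0$ be the first $m$ of them. Let $\mathcal D_t$ be generated by the order, the $X_i$ of all revealed workers, and $B_{\le t}$. With one further independent standard Gaussian $G_0$, set
$$\Delta_t=\frac1{\sqrt{n'}}\sum_{i\text{ active}}\Delta_t^{(i)},\qquad Z_t=\rho G_0+\sum_{s\le t}\Delta_s .$$

**Lemma 2.** *For each $t\le T$ there is a $\mathcal D_{t-1}$-measurable matrix $0\preceq\tilde A_t\preceq16TI$ such that*
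$$\mathbb E\,W_2^2\big(\mathcal L(\Delta_t\mid\mathcal D_{t-1},Z_{t-1}),\,\mathcal N(0,\tilde A_t)\big)\le C_{T,\rho}\,\frac{d+\mathcal B}{k}.$$

*Proof.* **Step 1: complete each increment to a Gaussian.** Fix $i$ and $\mathsf B$, and let $X_i$ be standard Gaussian. Let $L'$ be a fresh sample from the law of $L_t^{(i)}$ given the first $t-1$ entries of $W_i^{\mathsf B}$. Let $G$ equal $L_t^{(i)}/\sqrt t$, $-L'/\sqrt t$ or an independent standard Gaussian, with probabilities $\frac14,\frac14,\frac12$.

Then $G$ is standard Gaussian, and $\mathbb E[G\mid W_i^{\mathsf B}]=\Delta_t^{(i)}/(4\sqrt t)$. Lemma 1 supplies laws $\nu_{i,w}^{\mathsf B}$. Write $\nu_i$ for the law selected by the actual $B_{<t}$ and $W_i$, and $\Sigma_i$ for its covariance. Put
$$C=I+\frac1m\sum_{i\in I_0}\Sigma_i,\qquad A=2I-C .$$
Both matrices are $\mathcal D_{t-1}$-measurable, and $I\preceq C\preceq2I$ by (F2).

**Step 2: bound the dependence between workers.** Let $\mathcal G_0$ be generated by $\mathcal D_{t-1}$ and $Z_{t-1}$. Obtain $\mathcal G_j$ from $\mathcal G_{j-1}$ by adding $(W_i)_{i\in I_j}$. By (4), the vectors
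$$D_j=\frac1{4\sqrt{tm}}\sum_{i\in I_j}\Delta_t^{(i)},\qquad j=1,\dots,m,$$
are martingale differences for $(\mathcal G_j)$.

Let $\kappa_j$ be the expected KL divergence of $\mathcal L((W_i)_{i\in I_j}\mid\mathcal G_{j-1})$ from $\bigotimes_{i\in I_j}p_i^{B_{<t}}$. The active inputs are standard Gaussian and independent of $\mathcal D_0$. The chain rule and data processing give
$$\kappa:=\sum_j\kappa_j\le I(X_{\rm active};\mathcal G_0)\le\mathcal B\log2+\frac d2\log\Big(1+\frac T{\rho^2}\Big).$$
The first term bounds the entropy of the broadcasts. The second bounds $h(Z_{t-1})-h(\rho G_0)$.

**Step 3: one block.** Draw $\xi_i\sim\nu_i$ conditionally independently, and let $G_1$ be a fresh standard Gaussian. Define $E_j$ by
$$D_j+E_j=G_1+m^{-1/2}\sum_{i\in I_j}\xi_i .$$
If the $W_i$ had their reference product law, the right side would be $\mathcal N(0,2I)$. Data processing and (F1) therefore give
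$$\mathbb E\,W_2^2\big(\mathcal L(D_j+E_j\mid\mathcal G_{j-1}),\,\mathcal N(0,2I)\big)\le2\kappa_j .$$

Given $\mathcal G_j$, the vector $E_j$ is centered. It has the Stein kernel $\mathbb E[I+m^{-1}\sum_{i\in I_j}\tau_i\mid E_j]$, where $\tau_i$ comes from (F2). The $\tau_i$ are conditionally independent with means $\Sigma_i$. By (F3),
$$\mathbb E\,W_2^2\big(\mathcal L(E_j\mid\mathcal G_j),\mathcal N(0,C)\big)\le\frac{2d}m+\frac2{m^2}\,\mathbb E\Big\|\sum_{i\in I_j}\Sigma_i-\sum_{i\in I_0}\Sigma_i\Big\|_F^2\le\frac{4d}m .$$
For the last inequality, pair the positions of $I_j$ with those of $I_0$. The $\Sigma_i$ do not depend on the random order, so swapping within a pair shows that the paired differences are orthogonal. Each has squared norm at most $d$.

The triangle inequality now gives
$$\omega_j:=\mathbb E\,W_2^2\big(\mathcal L(D_j\mid\mathcal G_{j-1})*\mathcal N(0,C),\,\mathcal N(0,C+A)\big)\le4\kappa_j+\frac{8d}m.$$

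**Step 4: reuse the added Gaussian over $k$ blocks.** Consider the blocks $a+1,\dots,a+k$. For $0\le l\le k$, put
$$\mu_l=\mathcal L(D_{a+1}+\dots+D_{a+l}\mid\mathcal G_a)*\mathcal N\big(0,\,C+(k-l)A\big).$$
Conditioning on $\mathcal G_{a+l-1}$ shows that $\mathbb E\,W_2^2(\mu_l,\mu_{l-1})\le\omega_{a+l}$. Removing $\mathcal N(0,C)$ from $\mu_0$ or $\mu_k$ moves it by at most $\sqrt{2d}$. Hence
$$\mathbb E\,W_2^2\big(\mathcal L(D_{a+1}+\dots+D_{a+k}\mid\mathcal G_a),\,\mathcal N(0,kA)\big)\le2k\sum_{l=1}^k\omega_{a+l}+16d .$$

**Step 5: add the groups.** For $a=0,k,\dots,k^2-k$, couple the group sum optimally with $\mathcal N(0,kA)$, conditionally on $\mathcal G_a$ and using fresh randomness. Given $\mathcal G_0$, these $k$ Gaussians are independent. The coupling errors are martingale differences, so their second moments add. The total is at most
$$2k(4\kappa+8d)+16kd=k(8\kappa+32d).$$
Since $\Delta_t=(4\sqrt t/k)\sum_jD_j$, the lemma follows with $\tilde A_t=16tA$. ∎

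For a matrix $M_t$, write $\bar M_t=\mathbb E[M_t\mid\mathcal D_{t-1}]$. Define
$$R_t=\mathbb E\Big[\frac1{n'}\sum_{i\text{ active}}R_t^{(i)}\,\Big|\,\mathcal D_t\Big],\qquad N_t=\operatorname{Cov}(Z_t\mid\mathcal D_t),\qquad P_t=\operatorname{Cov}(Z_t\mid\mathcal D_{t-1}).$$
Thus $R_0=0$ and $N_0=\rho^2I$. There are finitely many transcripts, so for $t\ge1$ these matrices and their inverses are bounded.

**Lemma 3.** *For some $\xi\le C_{T,\rho}n^{-1/8}$,*
$$P_t=N_{t-1}+I+R_{t-1}-\bar R_t,\qquad P_t\succeq N_{t-1}\succeq\rho^2I,\qquad P_t\succeq\bar N_t,\tag{5}$$
$$\mathbb E\operatorname{tr}(R_t+N_t)\le(1+\xi)\mathcal E_t+\rho^2d,\tag{6}$$
$$\sum_{t=1}^T\mathbb E\big[\log\det(I+R_{t-1})-\log\det R_t\big]\le\log4\sum_{t=1}^T\mathcal U_t,\tag{7}$$
$$\sum_{t=1}^T\mathbb E\big[\log\det P_t-\log\det N_t\big]\le(1+\xi)\mathcal B\log4+\xi d.\tag{8}$$

*Proof.* **(5).** By (4), $P_t=N_{t-1}+A_t$, where $A_t=\operatorname{Cov}(\Delta_t\mid\mathcal D_{t-1})$. The law of total covariance gives
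$$R_{t-1}^{(i)}+I=\operatorname{Cov}(\Delta_t^{(i)}\mid\mathcal F_{t-1})+\mathbb E[R_t^{(i)}\mid\mathcal F_{t-1}].$$
For active $i$, conditioning also on $\mathcal D_0$ changes none of these terms. Cross terms between workers vanish. Averaging gives $A_t=I+R_{t-1}-\bar R_t$. The law of total covariance also gives $P_t\succeq\bar N_t$.

**(6).** The first revealed worker is uniformly random, so its output has mean squared error $\mathcal E_t$. That output is $\mathcal D_t$-measurable, as is the revealed workers' part of $S_t$. Orthogonality of conditional expectations therefore gives
$$\mathcal E_t\ge\frac{n'}n\,\mathbb E\operatorname{tr}(R_t+N_t-\rho^2I).$$
Finally, $n/n'=1+O(1/k)$.

**(7).** The expected length of $U_t^{(i)}$, multiplied by $\log 2$, is at least its entropy given $\mathcal F_{t-1}$. By conditional independence, this entropy is at least $h(L_t^{(i)}\mid\mathcal F_{t-1})-h(L_t^{(i)}\mid\mathcal F_t)$. The sum of these differences over $t$ is
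$$h(g_1^{(i)})-h(L_T^{(i)}\mid\mathcal F_T)+\sum_{t=1}^{T-1}\big[h(L_t^{(i)}+g_{t+1}^{(i)}\mid\mathcal F_t)-h(L_t^{(i)}\mid\mathcal F_t)\big].$$
By the Gaussian maximum-entropy bound and (F4), twice this quantity is at least
$$-\mathbb E\log\det R_T^{(i)}+\sum_{t=1}^{T-1}\mathbb E\log\det\big(I+(R_t^{(i)})^{-1}\big).$$
Each term is the trace of a convex function of the matrix. Average over active workers and apply Jensen's inequality.

**(8).** Let $w^2$ be the bound in Lemma 2. Couple $\Delta_t$ with $\tilde\Delta$ so that $\mathbb E\|\Delta_t-\tilde\Delta\|^2\le w^2$ and, given $\mathcal D_{t-1}$, the vector $\tilde\Delta\sim\mathcal N(0,\tilde A_t)$ is independent of $Z_{t-1}$.

We compare entropies as in Polyanskiy and Wu (2016). The density $p$ of $Z_t$ given $\mathcal D_{t-1}$ is a convolution with $\mathcal N(0,\rho^2I)$. So $-\nabla^2\log p\preceq\rho^{-2}I$, and its Fisher information is at most $d/\rho^2$. Expanding $-\log p$ around $Z_t$ gives
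$$h(Z_{t-1}+\tilde\Delta\mid\mathcal D_{t-1})\le-\mathbb E\log p(Z_{t-1}+\tilde\Delta)\le h(Z_t\mid\mathcal D_{t-1})+\frac{w\sqrt d}\rho+\frac{w^2}{2\rho^2}.$$

The expected trace norm of $A_t-\tilde A_t$ is at most
$$\mathbb E\big[\|\Delta_t-\tilde\Delta\|(\|\Delta_t\|+\|\tilde\Delta\|)\big]\le5w\sqrt{Td}.$$
On matrices above $\rho^2I$, the function $\log\det$ is $\rho^{-2}$-Lipschitz in trace norm. Together with (F4), these bounds give
$$2h(Z_t\mid\mathcal D_{t-1})-2h(Z_{t-1}\mid\mathcal D_{t-1})\ge\mathbb E[\log\det P_t-\log\det N_{t-1}]-C_{T,\rho}\frac{d+\mathcal B}{\sqrt k}.$$

The broadcasts satisfy
$$\mathcal B\log2\ge\sum_tI(B_t;Z_t\mid\mathcal D_{t-1})=\sum_t\big[h(Z_t\mid\mathcal D_{t-1})-h(Z_t\mid\mathcal D_t)\big].$$
Regroup this sum and insert the previous inequality. For the boundary terms, use $2h(Z_0)-2h(Z_T\mid\mathcal D_T)\ge\log\det N_0-\mathbb E\log\det N_T$. This proves (8). ∎

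## 9 Proof to Theorem 1

Part (b) was proved in Section 7. Two further lemmas are needed for part (a).

Let $\eta(z)=z-1-\log z$. Put $\eta_+(z)=\eta(\max(z,1))$ and $\eta_-(z)=\eta(\min(z,1))$. Both are convex, and $\eta=\eta_++\eta_-$. The ratio $\eta(1+z)/z^2$ is decreasing on $(-1,\infty)$, with value $\frac12$ at zero. Define
$$\varphi(y)=\eta(1+y)-\eta(1+y/4),$$
$$\psi(y)=\max_{|a|\le1/2}\big(ay-\tfrac54a^2\big)=\begin{cases}y^2/5,&|y|\le5/4,\\|y|/2-5/16,&|y|\ge5/4.\end{cases}$$

**Lemma 4.** *For $y>-1$,*
$$\varphi(y)\ge\psi(y)+\tfrac45\eta_+\big(1+\tfrac5{16}y\big)+\tfrac14\min(y,0)^2 .$$

*Proof.* On $(-1,0]$ we have $\varphi''\ge\frac{15}{16}$. So $\varphi(y)\ge\frac{15}{32}y^2\ge(\frac15+\frac14)y^2$.

For $y\ge0$, put
$$F(y)=\varphi(y)-\tfrac45\eta\big(1+\tfrac5{16}y\big)=\frac y2+\log\frac{4+y}{4+4y}+\frac45\log\Big(1+\frac{5y}{16}\Big).$$
The derivative of $F(y)-y/2$ has the sign of $4y^2+5y-32$. Its minimum is thus at $y=(\sqrt{537}-5)/8$, where its value is $-0.3064\ldots>-\frac5{16}$. This settles $y\ge\frac54$.

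On $[0,\frac54]$, the second derivative
$$F''(y)=(1+y)^{-2}-(4+y)^{-2}-\tfrac45\big(\tfrac{16}5+y\big)^{-2}$$
is decreasing, and $F(0)=F'(0)=0$. So $F(y)/y^2$ is decreasing there. It is at least its value at $\frac54$, which is at least $\frac15$. ∎

Put $\ell_j=u_j(1+u_j)$ and $c^*=e^*+(\ell_1b_1+\ell_2b_2)\log4$.

**Lemma 5.** *If $b_1,b_2\ge1$, then (5) implies*
$$\begin{aligned}\sum_{t=1}^T\mathbb E\Big[\operatorname{tr}(R_t+N_t)&+\ell_1\log\frac{\det(I+R_{t-1})}{\det R_t}+\ell_2\log\frac{\det P_t}{\det N_t}\Big]\\&\ge c^*Td-d\log\frac2{\rho^2}-\mathbb E\operatorname{tr}(R_T+N_T).\end{aligned}$$

*Proof.* **Step 1: normalize.** The assumption says that $u_1,u_2\le\frac13$. Put $v=3u_2\le1$ and $K=4^{b_2}=(3+v)/v$. Define
$$X_t=N_t/u_2,\qquad Q_t=P_t/u_2,\qquad Y_t=3(R_t-u_1I).$$
Then (5) gives
$$v(Q_t-X_{t-1})=3I+Y_{t-1}-\bar Y_t,\qquad Q_t\succeq X_{t-1},\qquad Q_t\succeq\bar X_t.\tag{9}$$

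Let
$$D_u(r)=r-u+u(1+u)\big[\log(1+1/r)-\log(1+1/u)\big].$$
By (5), $\sum_t\mathbb E\operatorname{tr}(P_t-N_t-I)=\mathbb E\operatorname{tr}(N_0-N_T-R_T)$. The left side of the lemma therefore equals
$$\begin{aligned}c^*Td&+\sum_{t=1}^T\mathbb E\operatorname{tr}\big[D_{u_1}(R_t)+\ell_2\eta(X_t)-\ell_2\eta(Q_t/K)\big]\\&-\ell_1\mathbb E\log\det(I+R_T)+u_2\mathbb E\operatorname{tr}(N_0-N_T-R_T).\end{aligned}$$
The second line is at least $-\mathbb E\operatorname{tr}(R_T+N_T)$, because $\ell_1+u_2<1$. Since $\rho^2I\preceq P_1\preceq2I$, we also have $\ell_2\operatorname{tr}\eta(Q_1/K)\le d\log(2/\rho^2)$.

The derivative of $D_u(u+s)$ in $s$ is $1-\frac u{u+s}\cdot\frac{1+u}{1+u+s}$. It has the sign of $s$, and its absolute value decreases with $u$. Hence
$$D_{u_1}(u_1+y/3)\ge D_{1/3}\big((1+y)/3\big)=\tfrac49\varphi(y).$$
As $\ell_2\le\frac49v$ and $\varphi\ge0$, it remains to prove
$$v\sum_{t=2}^T\mathbb E\operatorname{tr}\eta(Q_t/K)\le\sum_{t=1}^T\mathbb E\operatorname{tr}\big[v\eta(X_t)+\varphi(Y_t)\big].\tag{10}$$

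**Step 2: eigenvalues of $Q_t$ above $K$.** By (9),
$$Q_t/K=I+\frac{V}{3+v},\qquad V=v(X_{t-1}-I)+Y_{t-1}-\bar Y_t .$$
For $a\ge1$ we have $\eta_+(1+az)\le a^2\eta_+(1+z)$. Since $16v\le(3+v)^2$, this gives $v\operatorname{tr}\eta_+(Q_t/K)\le\operatorname{tr}\eta_+(I+V/4)$. By convexity with weights $\frac3{40},\frac45,\frac18$, the last quantity is at most
$$\tfrac3{40}\operatorname{tr}\eta_+\big(I+\tfrac{10}3v(X_{t-1}-I)\big)+\tfrac45\operatorname{tr}\eta_+\big(I+\tfrac5{16}Y_{t-1}\big)+\tfrac18\operatorname{tr}\eta_+(I-2\bar Y_t).$$
The first term is at most $\frac56v\operatorname{tr}\eta_+(X_{t-1})$. The third is at most $\frac14\operatorname{tr}\min(\bar Y_t,0)^2$. Jensen's inequality now gives
$$v\sum_{t=2}^T\mathbb E\operatorname{tr}\eta_+(Q_t/K)\le\sum_{t=1}^T\mathbb E\operatorname{tr}\Big[v\eta_+(X_t)+\tfrac45\eta_+\big(I+\tfrac5{16}Y_t\big)+\tfrac14\min(Y_t,0)^2\Big].\tag{11}$$

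**Step 3: eigenvalues of $Q_t$ below $K$.** This is the case that includes silence. Define three functions of $z>0$:

| Range | $\alpha(z)$ | $\beta(z)$ | $\lambda(z)$ |
|---|---|---|---|
| $z\le\frac45$ | $\frac12$ | $\max(\frac1z-1,\frac12)$ | $\frac34$ |
| $\frac45<z\le K$ | $\frac{K-z}{2K-8/5}$ | $\alpha(z)$ | $0$ |
| $z>K$ | $0$ | $0$ | $0$ |

For $2\le t\le T$, put $G_t=\alpha(Q_t)$, $H_t=\beta(Q_t)$ and $\Lambda_t=\lambda(Q_t)$. These are $\mathcal D_{t-1}$-measurable. Set all three to zero for $t=1$ and $t=T+1$. Write $\Lambda_t=\frac34\Pi_t$, where $\Pi_t$ is a projection.

A scalar inequality $f(x)+f_1(a)\ge ax$, valid on the spectra of $X$ and $M$, implies $\operatorname{tr}f(X)+\operatorname{tr}f_1(M)\ge\operatorname{tr}MX$. To see this, expand in the two eigenbases. Apply it to the definition of $\psi$, using $-\frac12I\preceq G_t-G_{t+1}\preceq\frac12I$. Apply it also to $\eta_-(x)\ge\log(1+a)-ax$, which holds for $a\ge0$. We obtain
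$$\operatorname{tr}\psi(Y_t)\ge\operatorname{tr}(G_t-G_{t+1})Y_t-\tfrac54\operatorname{tr}(G_t^2+G_{t+1}^2)+\tfrac52\operatorname{tr}G_tG_{t+1},\tag{12}$$
$$\operatorname{tr}\eta_-(X_t)\ge\log\det(I+H_{t+1}+\Lambda_t)-\operatorname{tr}(H_{t+1}+\Lambda_t)X_t.\tag{13}$$

Abbreviate $H=H_{t+1}$. Since $\log(1+\frac34x)\ge x\log\frac74$ on $[0,1]$,
$$\begin{aligned}\log\det(I+H+\Lambda_t)&=\log\det(I+H)+\log\det\big(I+\tfrac34\Pi_t(I+H)^{-1}\Pi_t\big)\\&\ge\log\det(I+H)+\log\det(I+\Lambda_t)-\log\tfrac74\cdot\operatorname{tr}\Pi_tH(I+H)^{-1}.\end{aligned}$$
The table gives $\Pi_t\preceq2G_t$ and $H(I+H)^{-1}\preceq2G_{t+1}$. Because $4\log\frac74<\frac52$, the subtracted term is at most $\frac52\operatorname{tr}G_tG_{t+1}$. It is therefore absorbed by the last term of (12).

Add (12) to $v$ times (13), sum over $t$, and take expectations. By (9) and $H_t\succeq G_t$,
$$\mathbb E\operatorname{tr}G_t(Y_t-Y_{t-1})\ge\mathbb E\operatorname{tr}\big[3G_t-vH_t(Q_t-X_{t-1})\big],\qquad\mathbb E\operatorname{tr}\Lambda_tX_t\le\mathbb E\operatorname{tr}\Lambda_tQ_t .$$
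All remaining terms are functions of a single matrix:
$$\sum_{t=1}^T\mathbb E\operatorname{tr}\big[\psi(Y_t)+v\eta_-(X_t)\big]\ge\sum_{t=2}^T\mathbb E\operatorname{tr}\Psi(Q_t),\tag{14}$$
where
$$\Psi(z)=3\alpha-\tfrac52\alpha^2+v\big[\log(1+\beta)+\log(1+\lambda)-(\beta+\lambda)z\big].$$

**Step 4: check that $\Psi(z)\ge v\eta_-(z/K)$.** For $z>K$, both sides vanish. For the other ranges, note that $v\log(K/4)\le\frac34(1-v)$. Therefore
$$v\eta(z/K)\le v\eta(z/4)+\tfrac34(1-v).\tag{15}$$

Suppose $z\le\frac45$. Then $3\alpha-\frac52\alpha^2=\frac78$ and $1\le(1+\beta)z\le\frac65$. Hence
$$\eta(z/4)-\log(1+\beta)-\log\tfrac74+\big(\beta+\tfrac34\big)z=\log\tfrac{16}7+\eta\big((1+\beta)z\big)<0.845 .$$
By (15), $\Psi(z)-v\eta(z/K)\ge\frac78-0.845v-\frac34(1-v)>0$.

Suppose $\frac45<z\le K$. Then
$$\Psi(z)=v\alpha(K-z)-\tfrac52\alpha^2-v\eta(1+\alpha)\ge\big(\tfrac72-\tfrac v{10}\big)\alpha^2\ge3.4\,\alpha^2 .$$
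The ratio $\eta(z/K)/\alpha(z)^2$ decreases with $z$ on this range, and $\eta(\frac15)<0.81$. By (15),
$$v\eta(z/K)\le4\alpha^2\,v\eta\big(\tfrac4{5K}\big)\le3.24\,\alpha^2 .$$
This proves the claim.

Adding (11) and (14), and applying Lemma 4, gives (10). ∎

**Proof to Theorem 1(a).** Define the nonnegative cost
$$\mathcal J_t=\mathcal E_t+(\ell_1\mathcal U_t+\ell_2\mathcal B_t)\log4 .$$
For a fixed seed and horizon $T_0$, Lemmas 3 and 5 give
$$(1+\xi)\Big(\sum_{t\le T_0}\mathcal J_t+\mathcal E_{T_0}\Big)\ge d\Big[c^*T_0-(T_0+1)\rho^2-\log\frac2{\rho^2}-\xi\Big].$$
Given $\varepsilon'>0$, first choose $\rho$ small, then $T_0\ge1/\varepsilon'$ large, and then $n$ large. Every scheme of horizon $T_0$, in every dimension, then satisfies
$$\sum_{t\le T_0}\mathcal J_t+\mathcal E_{T_0}\ge(c^*-\varepsilon')T_0d.\tag{16}$$

Now take any horizon $T$ and any window of $T_0$ consecutive steps. Condition on the seed and on all gradients before the window, and subtract the known part of $S_t$ from the outputs. What remains is a scheme of horizon $T_0$, so (16) applies to it. Average over the conditioning and sum over all windows:
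$$(1+\varepsilon')\sum_{t\le T}\mathcal J_t\ge(T-T_0+1)(c^*-\varepsilon')d .$$
The message lengths contribute at most $(c^*-e^*)Td$ to $\sum_t\mathcal J_t$. For $T\ge T_0/\varepsilon'$, the error is therefore at least $e^*-O(\varepsilon')$. ∎

## 10 Proof to Corollary 1

Include the state at the end of warmup in the seed. Then $m_t$, the models and their exact gradients are determined by the seed and the broadcasts. The compression stage is thus a scheme whose inputs are the noises multiplied by $\sqrt d/\sigma$. Let it output
$$y_t=\frac{\sqrt{nd}}\sigma\sum_{s\le t}\Big[\frac{m_s-\beta_1m_{s-1}}{1-\beta_1}-\nabla f(x_s)\Big].$$
By (1), $S_t-y_t=\sqrt{nd}\,\delta_t^{\rm tot}/(\sigma(1-\beta_1))$. Apply Theorem 1(a). ∎

## 11 Proof to Theorem 2

Part (b) was proved in Section 7. For part (a), let $\mathcal E_t$ be the average over workers of
$$\frac{(nt+1)^2}{n}\,\mathbb E\|x_t^{(i)}-\mu_t\|^2 .$$
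Then (3) holds for every training algorithm.

Consider the window $\tau+1,\dots,\tau+T_0$, with $\tau\ge1$. Condition on the seed and on all earlier samples. Inside the window, use the inputs $g_t^{(i)}=z_t^{(i)}-\mu_\tau$ and the outputs
$$y_t^{(i)}=\frac{nt+1}{\sqrt n}\,(x_t^{(i)}-\mu_\tau).$$
The normalized sum of these inputs up to step $t$ is $(nt+1)(\mu_t-\mu_\tau)/\sqrt n$. We therefore have a scheme of horizon $T_0$ whose errors average to $\mathcal E_t$.

In each coordinate, its $nT_0$ inputs are centered Gaussian with covariance $I+\mathbf 1\mathbf 1^\top/(n\tau+1)$. Their joint density is everywhere at least $(1+T_0/\tau)^{-d/2}$ times the standard Gaussian density. Squared errors and message lengths are nonnegative. So (16) holds for this window with its right side multiplied by $(1+T_0/\tau)^{-d/2}$.

This factor tends to 1 as $\tau\to\infty$. Summing over windows as before gives
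$$\liminf_{T\to\infty}\frac1{dT}\sum_{t\le T}\mathcal E_t\ge e^*-O(\varepsilon'),$$
and (3) completes the proof. ∎

## 12 Proof to Theorem 3

**Lower bound.** Fix the seed and apply Lemma 3 with $T=1$. Then $P_1=(1+\rho^2)I-\bar R_1$, with $\bar R_1\preceq I$ and $\bar N_1\preceq P_1$. Let $p_j$ and $\nu_j$ be the eigenvalues of $P_1$ and $\bar N_1$, both in decreasing order, so that $p_j\ge\nu_j$. Define $a_j,a_j'\ge0$ by
$$4^{-a_j}=1+\rho^2-p_j,\qquad4^{-a_j'}=\nu_j/p_j .$$
By (7), (8) and Jensen's inequality,
$$\mathbb E\sum_ja_j\le\mathcal U_1,\qquad\mathbb E\sum_ja_j'\le(1+\xi)\mathcal B_1+\xi d .$$
By (6), $(1+\xi)\mathcal E_1\ge d-\mathbb E\sum_j(p_j-\nu_j)$. Moreover,
$$p_j-\nu_j\le(1-4^{-a_j})(1-4^{-a_j'})+\rho^2\le\Phi(a_j,a_j')+\rho^2 .$$
The function $\Phi$ is concave and nondecreasing. Averaging over $j$ and over the seed gives
$$(1+\xi)\frac{\mathcal E_1}d\ge1-\rho^2-\Phi\big(b_1,(1+\xi)b_2+\xi\big).$$
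Choose $\rho$ small and then $n$ large. Continuity of $\Phi$ on the open quadrant gives the lower bound.

**Upper bound.** At $t=1$, Section 7 gives $\mathbb E\|a_1\|^2\le(1-q_1)d+\frac14$ and $\chi_1\le0$. The error of Algorithm 1 is therefore at most
$$q_1+q_2(1-q_1)+O(1/d)=1-(1-q_1)(1-q_2)+O(1/d).$$
Split the coordinates into finitely many groups and give each group its own pair of rates. This approaches any convex combination of these values, and hence approaches $1-\Phi(b_1,b_2)$.

**The diagonal.** Let $\phi(b)=(1-4^{-b})^2$. Since $1-4^{-b}$ is log-concave,
$$(1-4^{-b_1})(1-4^{-b_2})\le\phi\Big(\frac{b_1+b_2}2\Big).$$
So $\Phi(b,b)$ is the least concave majorant of $\phi$. The function $\phi$ vanishes at zero, is convex on $[0,\frac12]$, and is concave afterwards. Its majorant follows the tangent from the origin up to the point where $b\phi'(b)=\phi(b)$, and equals $\phi$ beyond that point. The tangency condition is $4^b=1+2b\log4$. ∎
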